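# A short convergence proof for the stochastic three-term conjugate gradient method in non-convex learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic conjugate gradient methods with variance reduction are used to minimize the empirical risk of learning models. For one of them, SATCG, Ouyang et al. (2024) state a linear convergence rate in expectation under the Polyak–Łojasiewicz condition. We prove their theorem in a few lines, with the same constants and for the whole parameter range. The proof compares two estimates of the correction term in the direction. They are compatible only when the stochastic gradient is zero, so under the hypotheses of the theorem the error vanishes almost surely from the first iterate on. No descent inequality, step size estimate or error recursion is needed. The argument also shows that the hypotheses are very restrictive, since the line search can have no admissible step even for a quadratic loss. In a separate result we obtain the same bound for any step size rule under which the stochastic gradients contract.

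**Keywords** Empirical risk minimization · Three-term conjugate gradient · Line search · Linear convergence

## 1 Introduction

Many learning models are trained by minimizing an average of sample losses,

$$\min_{\omega\in\mathbb R^n}F(\omega)=\frac1m\sum_{i=1}^mF_i(\omega),\tag{1.1}$$

where the $F_i$ are smooth but need not be convex. For large $m$ the full gradient is expensive. Stochastic gradient descent (Robbins and Monro (1951)) replaces it by a sampled gradient, whose variance slows convergence. SVRG (Johnson and Zhang (2013)) and SAGA (Defazio et al. (2014)) reduce this variance by reusing earlier gradients. Combining them with conjugate gradient directions gives CGVR (Jin et al. (2018)) and SCGA (Kou and Yang (2022)), respectively.

### 1.1 Conjugate gradient method

A conjugate gradient method adds a multiple of the previous direction to the negative gradient. Zhang et al. (2006, 2007) add a third term, chosen to make the total correction orthogonal to the gradient. Their directions therefore give sufficient descent under any line search.

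The stochastic analyses of CGVR, SCGA and their variants in Kou et al. (2023) assume that the norm of the gradient estimate shrinks by a fixed factor at every iteration. Ouyang et al. (2024) proposed the three-term method SATCG, with a line search designed to imply this contraction. Their main result, Theorem 3.3, is a linear rate without convexity.

Their proof uses bounds on the direction, the step size, the ratio of successive estimates and the initial gradient. These enter an expected descent inequality, which gives a recursion that is then summed. Kou et al. (2023) use the same kind of recursion for strongly convex problems. We know of no other proof for SATCG.

## 2 Inspiration and algorithm

We first recall the method. The batches $C_1,C_2,\dots$ are independent, uniformly chosen subsets of $\{1,\dots,m\}$ of size $b\ge1$. Let $z_i$ be the gradient of $F_i$ most recently stored. The mini-batch SAGA estimate is

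$$G_s=\frac1b\sum_{i\in C_s}\big(\nabla F_i(\omega_s)-z_i\big)+\frac1m\sum_{i=1}^m z_i.\tag{2.1}$$

With $Y_s=G_s-G_{s-1}$ and $\mu_1,\mu_2>0$, the direction is

$$P_s=-G_s+R_s,\qquad R_s=\frac{(G_s^TY_s)P_{s-1}-(G_s^TP_{s-1})Y_s}{\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+\|G_{s-1}\|^2}.\tag{2.2}$$

The denominator vanishes only if $G_{s-1}=G_s=0$. The numerator then vanishes too, and we set $R_s=0$.

The step size $\alpha_s$ must satisfy

$$F_C(\omega_{s+1})\le F_C(\omega_s)+\max\{\eta_1\alpha_sG_s^TP_s,\,-\eta_2\alpha_s^2\|G_s\|^2\},\tag{2.3}$$

$$G_{s+1}^TP_{s+1}+\sigma_1\|P_{s+1}\|^2\le-\sigma_2\|G_{s+1}\|^2.\tag{2.4}$$

Here $F_C$ is the mean loss on the current batch, $\eta_1,\eta_2\in(0,1)$, and

$$\sigma_1\le1,\qquad\sigma_2>0,\qquad\sigma_1+\sigma_2>1.\tag{2.5}$$

These conditions allow $\sigma_1<0$, and our proof covers that case.

**Algorithm 1** SATCG (Ouyang et al. (2024))

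1. Choose $\omega_0$. Store $z_i=\nabla F_i(\omega_0)$ for all $i$, and set $G_0=\nabla F(\omega_0)$, $P_0=-G_0$.
2. For $s=1,2,\dots$:
   - Take $\alpha_{s-1}$ satisfying (2.3) and (2.4), and set $\omega_s=\omega_{s-1}+\alpha_{s-1}P_{s-1}$.
   - Using the batch $C_s$, compute $G_s$ by (2.1) and $P_s$ by (2.2).
   - Replace $z_i$ by $\nabla F_i(\omega_s)$ for $i\in C_s$.

As in the original theorem, a sequence *generated by Algorithm 1* is one whose steps almost surely satisfy the line search at every iteration. Condition (2.4) involves the next batch. Our proof works whether the step is chosen before or after that batch is seen.

The idea is to look at the size of $R_s$. Condition (2.4) requires $R_s$ to be large relative to $G_s$. Directly after a negative gradient direction, formula (2.2) makes it small relative to $G_s$. The algorithm starts with such a direction.

Section 3 contains the complete proof. Section 4 discusses the line search and other step size rules, and Section 5 concludes.

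### 2.1 Contribution

◇ We give a short, self-contained proof of Theorem 3.3 of Ouyang et al. (2024). It has a stronger conclusion and uses neither Lipschitz smoothness, nor condition (2.3), nor the step size bounds, nor the unbiasedness of (2.1).

◇ We show that the line search can be carried out indefinitely only if the first step reaches a minimizer. We also prove the original bound when the line search is replaced by the assumption that the estimates contract.

## 3 Features and convergence of SATCG

The assumptions and constants are those of Ouyang et al. (2024). Let $\omega_*$ be the unique minimizer of $F$.

**Assumption 3.1** Each $\nabla F_i$ is Lipschitz continuous with constant $L>0$.

**Assumption 3.2** There is $\Omega>0$ such that $F(\omega)-F(\omega_*)\le2\Omega\|\nabla F(\omega)\|^2$ for all $\omega$.

Assumption 3.2 is the Polyak–Łojasiewicz condition. In this section we need only its familiar consequence that stationary points are global minimizers (see Karimi et al. (2016)). Put

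$$K=1+\frac2{\mu_1},\qquad\delta=1-\frac{1-\sigma_1}{\sigma_2},\qquad\beta=\frac{2\mu_1+4}{\mu_1\mu_2\delta}=\frac{2K}{\mu_2\delta}.$$

By (2.5), $0<\delta\le1$.

**Theorem 3.1** *For $s\ge1$ we have $G_s^TR_s=0$. If $P_{s-1}=-G_{s-1}$, then also*

$$\|R_s\|\le\frac2{\mu_2}\|G_s\|.\tag{3.1}$$

*Proof* The two terms of the numerator in (2.2) cancel when multiplied by $G_s^T$, as in Zhang et al. (2006). If $P_{s-1}=-G_{s-1}=Y_s-G_s$, the numerator equals

$$\|G_s\|^2Y_s-(G_s^TY_s)G_s.$$

Its norm is at most $2\|Y_s\|\|G_s\|^2$, while the denominator is at least $\mu_2\|Y_s\|\|G_s\|$. ∎

**Theorem 3.2** *If $\beta<1$, a sequence generated by Algorithm 1 almost surely has $G_s=P_s=0$ for all $s\ge1$.*

*Proof* Suppose that $P_{s-1}=-G_{s-1}$, which holds for $s=1$. By orthogonality, $G_s^TP_s=-\|G_s\|^2$ and $\|P_s\|^2=\|G_s\|^2+\|R_s\|^2$. Hence (2.4) and (2.5) give

$$(\sigma_1+\sigma_2-1)\|G_s\|^2\le-\sigma_1\|R_s\|^2\le\sigma_2\|R_s\|^2.$$

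Dividing by $\sigma_2$ and using (3.1), we get

$$\delta\|G_s\|^2\le\|R_s\|^2\le(2/\mu_2)^2\|G_s\|^2.$$

But $\beta<1$ implies $(2/\mu_2)^2<\delta^2\le\delta$. So $G_s=R_s=0$. Thus $P_s=0=-G_s$, and the claim follows by induction. ∎

**Theorem 3.3** *Let Assumptions 3.1 and 3.2 hold. Let $\{\omega_s\}$ be generated by Algorithm 1 with $\alpha_s\in[\alpha_{\min},1]$, where $0<\alpha_{\min}<2\Omega(1-\beta^2)$. Define*

$$\xi=1-\frac{\alpha_{\min}}{2\Omega},\qquad T=1+\frac{L^2K^2}{\xi-\beta^2}.\tag{3.2}$$

*Then for all $s\ge0$,*

$$E[F(\omega_{s+1})-F(\omega_*)]\le T\xi^{s+1}E[F(\omega_0)-F(\omega_*)].\tag{3.3}$$

*In fact, $F(\omega_{s+1})=F(\omega_*)$ almost surely.*

*Proof* The condition on $\alpha_{\min}$ says that $\beta^2<\xi<1$. So the right side of (3.3) is nonnegative, and Theorem 3.2 gives $G_s=0$ and $\omega_s=\omega_1$ for all $s\ge1$.

A given index is missed by the first $k$ batches with probability $(1-b/m)^k$, so almost surely every index is eventually drawn. From then on $z_i=\nabla F_i(\omega_1)$ for all $i$, and (2.1) reads $0=G_s=\nabla F(\omega_1)$. Assumption 3.2 gives $F(\omega_1)=F(\omega_*)$, so the left side of (3.3) is zero. ∎

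Inequality (3.3) is exactly the bound of Ouyang et al. (2024), who write $\alpha_1$ for $\alpha_{\min}$. This completes the proof of their theorem.

**Remark 3.1** Two other conventions lead to the same result. Formula (2.5) of the original paper, unlike its Algorithm 1, sets $P_1=-G_1$. Then $R_1=0$, and Theorem 3.1 is trivial for $s=1$. One may also stop the algorithm as soon as $G_s=0$. With the printed order of operations, in which $\omega_1$ is fixed before $C_1$ is drawn, one then uses $\nabla F(\omega_1)=E[G_1\mid\omega_1]=0$.

## 4 Applications to step size rules

Nothing in this section is needed for Theorem 3.3.

### The SATCG line search

By Theorem 3.3, its hypotheses can hold only if the ray from $\omega_0$ in the direction $-\nabla F(\omega_0)$ contains $\omega_*$. This happens, for example, when $m=1$ and $F(\omega)=\|\omega\|^2$, where the steps $\alpha_s=1/2$ are admissible.

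In general it fails. Take $m=1$, $F(x,y)=\frac12x^2+y^2$ and $\omega_0=(1,1)$. Then

$$G_1=(1-\alpha_0,\;2-4\alpha_0)\ne0\qquad\text{for every }\alpha_0.$$

By the proof of Theorem 3.2, no first step satisfies (2.4) when $\beta<1$. This includes the published parameters $\mu_1=2$, $\mu_2=5$, $\sigma_1=\sigma_2=0.9$, for which $\beta=0.9$.

Lemma 3.1 of Ouyang et al. (2024), which asserts that an admissible step always exists, is therefore false as stated. In any proof of their theorem, the existence of the steps has to be a hypothesis. A different failure of a line search in a variance-reduced method is given by Dubois-Taine et al. (2021) for SVRG.

### Other step size rules

The original theorem lists the contraction of the estimates among its hypotheses. One may ask whether (3.3) follows from that contraction alone, with the line search discarded. It does.

**Theorem 4.1** *Let Assumptions 3.1 and 3.2 hold, and fix $\omega_0$. Let $\beta$ now be any number in $(0,1)$, and let $0<\alpha_{\min}<2\Omega(1-\beta^2)$. Run Algorithm 1 with steps $\alpha_s\in[\alpha_{\min},1]$ chosen by any rule for which $\|G_{s+1}\|\le\beta\|G_s\|$ almost surely for all $s$. Put $\Delta_s=F(\omega_s)-F(\omega_*)$, and define $\xi,T$ by (3.2). Then almost surely*

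$$\Delta_s\le\min\Big\{\frac{L^2K^2}{(1-\beta)^2}\beta^{2s},\;T\xi^s\Big\}\Delta_0\qquad(s\ge0).$$

*If $b<m$, the hypotheses force $\omega_0=\omega_*$.*

*Proof* The first term of the denominator in (2.2) gives $\|R_s\|\le(2/\mu_1)\|G_s\|$, so $\|P_s\|\le K\beta^s\|G_0\|$. Hence $\omega_s$ converges to a point $\omega_\infty$. Almost surely every index is drawn infinitely often, so $z_i\to\nabla F_i(\omega_\infty)$, and (2.1) gives $\nabla F(\omega_\infty)=\lim G_s=0$. By Assumption 3.2, $\omega_\infty=\omega_*$. Summing the remaining steps, we obtain almost surely

$$\|\omega_s-\omega_*\|\le r_s:=\frac{K\beta^s\|G_0\|}{1-\beta}.\tag{4.1}$$

Assumption 3.1 implies

$$F(\omega)\le F(v)+\nabla F(v)^T(\omega-v)+\tfrac L2\|\omega-v\|^2.\tag{4.2}$$

Taking $v=\omega_*$ gives $\Delta_s\le Lr_s^2/2$. Taking $v=\omega_0$ and $\omega=\omega_0-G_0/L$ gives $\|G_0\|^2\le2L\Delta_0$. Together these prove the first bound. For the second we distinguish two cases.

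Let $b<m$. For a fixed batch $C$, define the nonrandom vector

$$v_C=\frac1m\sum_{i\in C}\nabla F_i(\omega_*)+\frac1m\sum_{i\notin C}\nabla F_i(\omega_0).$$

For each $s\ge2$, the event $C_1=\dots=C_s=C$ has positive probability. On it, (2.1) and (4.1) give almost surely

$$\|G_s-v_C\|\le L\|\omega_s-\omega_{s-1}\|+L\|\omega_{s-1}-\omega_*\|\le3Lr_{s-1}.$$

Thus $\|v_C\|\le\beta^s\|G_0\|+3Lr_{s-1}$ for every $s\ge2$, and so $v_C=0$. Averaging over $C$ yields $(1-b/m)\nabla F(\omega_0)=0$. Hence $G_0=0$, and (4.1) gives $\omega_s=\omega_*$ for all $s\ge0$.

Let $b=m$. Then $G_s=\nabla F(\omega_s)$, and the recursion of Ouyang et al. (2024) holds without expectations. Indeed, (4.2) and Assumption 3.2 give

$$\Delta_{s+1}\le\Delta_s-\alpha_{\min}\|G_s\|^2+\tfrac L2\|P_s\|^2\le\xi\Delta_s+L^2K^2\beta^{2s}\Delta_0.$$

Since $L^2K^2=(T-1)(\xi-\beta^2)$, the quantity $V_s=\Delta_s+(T-1)\beta^{2s}\Delta_0$ satisfies $V_{s+1}\le\xi V_s$. Therefore $\Delta_s\le V_s\le\xi^sV_0=T\xi^s\Delta_0$. ∎

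For full batches, Theorem 4.1 covers sequences that never reach the minimizer. For example, $F(\omega)=\frac12\|\omega\|^2$ with $\alpha_s=1/2$ gives $G_s=\omega_s=2^{-s}\omega_0$.

## 5 Conclusion

The convergence theorem for SATCG follows from comparing a lower and an upper bound on the correction term of its direction. The comparison gives the published estimate and shows that, under the published hypotheses, the first iterate is already optimal. The estimate remains true if only an almost sure contraction of the stochastic gradients is assumed, although for proper mini-batches this assumption is also degenerate. A theory that explains the reported numerical behaviour of SATCG will need a different line search condition and a weaker notion of contraction.
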